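# Nonsingularity of Averaged Jacobians for Bi-Lipschitz Equations: An Asymptotically Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral method of Xu and Chang solves a nonsmooth equation in $R^n$ by Newton steps whose matrix is the mean of the Jacobian over a small cube. Its theory assumes a nonsingular Clarke Jacobian. We ask when this mean must be nonsingular if the map is only known to be bi-Lipschitz, with ratio $K$ between its upper and lower Lipschitz constants. We prove that the critical ratio is $K_n=1+(\pi+o(1))/\ln n$ as $n\to\infty$. More precisely, for $K=\exp(a/\ln n)$ with $0\le a\le\pi$, the worst-case least singular value of the mean, divided by the lower Lipschitz constant, tends to $\cos(a/2)$. No other averaging density improves the constant $\pi$. If $K<K_n$ and the cubes shrink faster than the error, the method converges locally superlinearly at a semismooth solution, even when the Clarke Jacobian contains singular matrices. If $K=1+a/\ln n$ with $a>\pi$ and $n$ is large, the method can be undefined arbitrarily close to the solution for every size of cube.

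**Key Words.** Nonsmooth equations, approximate Newton methods, Steklov averages, $\epsilon$-generalized Jacobians, bi-Lipschitz maps, rotation estimates.

## 1. Introduction

This paper concerns Newton-type methods for the equation

$$F(x)=0, \tag{1}$$

in which $F:R^n\to R^n$ is locally Lipschitz but need not be differentiable.

The method of Qi and Sun (Ref. 1) takes its iteration matrix from the Clarke Jacobian $\partial F(x_k)$ (Ref. 2). It converges superlinearly near a solution $x^*$ if $F$ is semismooth at $x^*$ and every matrix in $\partial F(x^*)$ is nonsingular. Under the same hypotheses, Xu and Chang (Ref. 3) showed that the matrix may be taken from the $\epsilon$-generalized Jacobian $\partial_\epsilon F(x_k)$, provided that $\epsilon=o(\|x_k-x^*\|)$. This set is the convex hull of the sets $\partial F(y)$ with $\|y-x_k\|\le\epsilon$. To obtain a matrix from values of $F$ alone, they used the Steklov average

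$$F_\epsilon(x)=(2\epsilon)^{-n}\int_{\|y-x\|_\infty\le\epsilon}F(y)\,dy, \tag{2}$$

which Gupal (Ref. 4) and Mayne and Polak (Ref. 5) had employed in optimization. The resulting integral method is

$$x_{k+1}=x_k-\nabla F_{\epsilon_k}(x_k)^{-1}F(x_k). \tag{3}$$

Nonsingularity of $\partial F(x^*)$ implies that, for some $0<\ell\le L$ and all $y,z$ near $x^*$,

$$\ell\|y-z\|\le\|F(y)-F(z)\|\le L\|y-z\|. \tag{4}$$

The converse is false; see Kummer (Ref. 6). If the iteration matrix is a single Jacobian or a limit of Jacobians, then (4) and semismoothness suffice for superlinear convergence, by a theorem of Qi (Ref. 7). In contrast, an arbitrary element of $\partial_\epsilon F(x)$ can be singular however close $L/\ell$ is to one (Example 5.1). The matrix in (3) lies between these two cases: it is a mixture of Jacobians, but its weights are prescribed. How large must $L/\ell$ be before it can become singular?

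Let $K_n$ be the supremum of the numbers $K$ with the following property: whenever $F$ satisfies (4) on $R^n$ with $L/\ell\le K$, the matrix $\nabla F_\epsilon(x)$ is nonsingular for all $x$ and all $\epsilon>0$. We prove that

$$K_n=1+\frac{\pi+O((\ln n)^{-1/3})}{\ln n},\qquad n\to\infty. \tag{5}$$

We also determine asymptotically how the least singular value deteriorates below this threshold. The upper bound in (5) holds for every averaging density, so the cube is asymptotically an optimal choice.

The closest earlier results come from geometry. John (Ref. 8) showed that the Jacobian of a nearly isometric map has small mean oscillation on cubes, which gives $K_n>1$. Shikata (Ref. 9) and Karcher (Ref. 10) smoothed nearly isometric homeomorphisms of manifolds into diffeomorphisms. Karcher's sufficient condition for the mollified map to be nonsingular allows $L/\ell-1$ of order $n^{-1/2}$. Matoušková (Ref. 11) and Kalton (Ref. 12) showed that the uniform distance from a nearly isometric map of the unit ball to the isometries grows, in the worst case, like $\log n$. These two papers measure errors against the diameter of the domain. That does not directly settle our question, because $\nabla F_\epsilon$ consists of differences across the width of the cube, which is $\sqrt n$ times smaller than its diameter.

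Our main tool is a bound on how fast the image of a chord can turn as the chord shrinks. In the plane, this is John's rotation problem, for which sharp estimates are due to Gutlyanskii and Martio (Ref. 13); see also Ref. 14. The estimate proved here holds in all dimensions and is sharp to first order as $L/\ell\to1$. Our extremal maps are built from slowly turning spirals, an idea used by John in the plane and by Matoušková in high dimension.

Section 2 contains the rotation estimate. Section 3 establishes both sides of (5). The consequences for the iteration (3) are derived in Section 4, and Section 5 gives two low-dimensional examples.

## 2. Averaged Jacobians and Nearly Isometric Maps

**2.1. Notation.** We assume that $n\ge2$. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The least singular value of a matrix $A$ is $\sigma_{\min}(A)$, and $\angle(v,w)\in[0,\pi]$ is the angle between two nonzero vectors. Expectation is denoted by $\mathbb E$. Unless stated otherwise, $X$ is uniformly distributed on $[-1,1]^n$.

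In Sections 2 and 3, $O(t)$ stands for a number, vector, or matrix of norm at most $Ct$, where $C$ is an absolute constant. In particular, $C$ does not depend on $n$. We shall use the elementary estimate $\angle(v,w)=O(\|v-w\|/\|v\|)$.

**2.2. Basics.** For a Lipschitz map $F$, the average $F_\epsilon(x)=\mathbb E F(x+\epsilon X)$ is continuously differentiable, and

$$\nabla F_\epsilon(x)=\mathbb E\,\nabla F(x+\epsilon X). \tag{6}$$

Integration in the $j$th variable shows that the $j$th column of this matrix is

$$\frac1{2\epsilon}\Big[\mathbb E\big(F(x+\epsilon X)\mid X_j=1\big)-\mathbb E\big(F(x+\epsilon X)\mid X_j=-1\big)\Big]; \tag{7}$$

see Proposition 3.3 of Ref. 3.

The usual Lipschitz estimate for $\nabla F_\epsilon$ contains a factor $\sqrt n$ (Ref. 15). This factor would change the constant in (5), so we use a Hölder estimate instead.

**Lemma 2.1.** If $F$ has Lipschitz constant $L$ on $R^n$ and $\|x-y\|\le t\le1$, then

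$$\|\nabla F_1(x)-\nabla F_1(y)\|\le3L\sqrt t.$$

**Proof.** Let $t>0$, fix unit vectors $c,h$, and put $f=\langle c,F\rangle$. On $[-1,1]$, define

$$\chi(s)=\max\{0,\,1-(1-|s|)/t\}.$$

Since $1-\chi$ vanishes at $\pm1$, integration by parts gives

$$\langle c,\nabla F_1(x)h\rangle=\mathbb E\Big[f(x+X)\sum_jh_j\chi'(X_j)\Big]+\mathbb E\Big[\sum_jh_j\chi(X_j)\,\partial_jf(x+X)\Big].$$

The variables $\chi'(X_j)$ are independent, with mean zero and variance $1/t$. Hence the first term changes by at most $Lt\cdot t^{-1/2}$ when $x$ is replaced by $y$. At either point, the absolute value of the second term is at most

$$L\,\mathbb E\Big(\sum_jh_j^2\chi(X_j)^2\Big)^{1/2}\le L\sqrt{t/3}.$$

The assertion follows because $1+2/\sqrt3<3$. □

**Definition 2.1.** Let $0<\delta\le1/2$. A map $G:R^n\to R^n$ is called $\delta$-rigid if

$$\big|\,\|G(y)-G(z)\|^2-\|y-z\|^2\,\big|\le\delta\|y-z\|^2,\qquad\forall y,z\in R^n.$$

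Such a map is onto, since its range is closed and, by invariance of domain, open. If $G(0)=0$, polarization gives

$$|\langle G(y),G(z)\rangle-\langle y,z\rangle|\le(\delta/2)\big(\|y\|^2+\|z\|^2+\|y-z\|^2\big). \tag{8}$$

Let $\Pi$ be a two-dimensional subspace of $R^n$, identified with $R^2$ through an orthonormal basis $e_1,e_2$. Put $u(\beta)=(\cos\beta,\sin\beta)^T$. For $r>0$, define the $n\times2$ matrix

$$T_r=\frac1{\pi r}\int_0^{2\pi}G(ru(\beta))\,u(\beta)^T\,d\beta. \tag{9}$$

The next lemma combines polarization with surjectivity, a device familiar from the theory of approximate isometries (Refs. 16–17).

**Lemma 2.2.** Let $G$ be $\delta$-rigid, with $G(0)=0$. Then:

(a) $\|G(z)-T_rz\|\le21\delta r$ for all $z\in\Pi$ with $\|z\|\le r$;

(b) $T_r^TT_r=I+O(\delta)$;

(c) $T_r-T_s=O(\delta[1+\ln(r/s)])$ for $0<s\le r$.

**Proof.** Given a unit vector $c$, choose $y$ with $G(y)=rc$. Then $\|y\|\le2r$, and (8) yields

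$$|\langle c,G(z)\rangle-\langle y,z\rangle/r|\le7\delta r,\qquad\|z\|\le r.$$

Insert this estimate at the points $ru(\beta)$ into (9). Since $\int_0^{2\pi} uu^T d\beta=\pi I$, we obtain

$$|\langle c,T_rz\rangle-\langle y,z\rangle/r|\le14\delta r,\qquad z\in\Pi,\ \|z\|\le r.$$

As $c$ is arbitrary, (a) follows.

By (a), $\|T_ru\|=1+O(\delta)$ for every unit vector $u\in\Pi$, which is (b). If $r/2\le s\le r$, apply (a) with both radii on the circle $\|z\|=s$. This gives $T_r-T_s=O(\delta)$, and repeated halving proves (c). □

**2.3. Rotation of Chords.** Lemma 2.2 bounds the rate of rotation by an unspecified multiple of $\delta$. To find the correct multiple, define for $n\times2$ matrices $A,B$

$$\omega(A,B)=\tfrac12\big[\langle Ae_2,Be_1\rangle-\langle Ae_1,Be_2\rangle\big].$$

This form is bilinear and antisymmetric, and $|\omega(A,B)|\le\|A\|\|B\|$.

**Lemma 2.3.** Let $G$ be as in Lemma 2.2, and let $s=r\exp(-\tau)$ with $0<\tau\le1$. Then

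$$|\omega(T_r,T_s)|\le\delta\tau+O(\delta\tau^3+\delta^2/\tau).$$

**Proof.** Denote the mean over $\beta\in[0,2\pi]$ by $\operatorname{av}$, and set

$$M(\alpha)=\frac1{rs}\operatorname{av}\langle G(ru(\beta+\alpha)),G(su(\beta))\rangle.$$

We estimate $M(\tau)-M(-\tau)$ in two ways.

First, write $G(ru(\beta))/r=T_ru(\beta)+g_r(\beta)$, and similarly for $s$. By Lemma 2.2 (a), $g_r$ and $g_s$ are $O(\delta)$. By (9), their components are orthogonal to $\cos\beta$ and $\sin\beta$. The mixed terms in $M$ therefore vanish, and

$$M(\alpha)=\operatorname{av}\langle T_ru(\beta+\alpha),T_su(\beta)\rangle+O(\delta^2).$$

Since $u(\beta+\tau)-u(\beta-\tau)=2\sin\tau\,(-\sin\beta,\cos\beta)^T$, it follows that

$$M(\tau)-M(-\tau)=2\sin\tau\;\omega(T_r,T_s)+O(\delta^2). \tag{10}$$

Second, consider the identity

$$\operatorname{av}\|G(ru(\beta\pm\tau))-G(su(\beta))\|^2=\operatorname{av}\|G(ru(\beta))\|^2+\operatorname{av}\|G(su(\beta))\|^2-2rsM(\pm\tau).$$

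For both signs, the squared distance between the two arguments of $G$ on the left is

$$d^2=2rs(\cosh\tau-\cos\tau).$$

Both left-hand sides thus lie in $[(1-\delta)d^2,(1+\delta)d^2]$. Subtracting them, we get

$$|M(\tau)-M(-\tau)|\le2\delta(\cosh\tau-\cos\tau). \tag{11}$$

The lemma follows from (10), (11), and $(\cosh\tau-\cos\tau)/\sin\tau=\tau+O(\tau^3)$. □

When $n>2$, the plane in which a chord turns may vary with the scale. We therefore group the scales into long blocks and choose one plane for each block.

**Theorem 2.1.** There are absolute constants $\delta_*\in(0,1/2]$ and $C$ with the following property. If $G$ is $\delta$-rigid with $\delta\le\delta_*$, then, for all $y\in R^n$, all unit vectors $h$, and all $0<s\le r$,

$$\angle\big(G(y+sh)-G(y),\,G(y+rh)-G(y)\big)\le\delta(1+C\delta^{1/3})\ln(r/s)+C\delta^{2/3}. \tag{12}$$

**Proof.** We may assume that $y=0$ and $G(0)=0$. Put

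$$v(r)=G(rh)/r,\qquad p=\lceil\delta^{-1/3}\rceil.$$

Then $\|v(r)\|=1+O(\delta)$. Lemma 2.2, applied in any plane containing $h$, gives

$$v(r)-v(s)=O(\delta[1+\ln(r/s)]). \tag{13}$$

We claim that

$$\angle(v(s),v(r))\le\delta p+O(\delta),\qquad\text{if }\ln(r/s)=p. \tag{14}$$

By (13), this angle is $O(\delta^{2/3})$, so it is acute when $\delta_*$ is small. Let $w$ be the component of $v(s)$ orthogonal to $v(r)$. The angle equals $\arcsin(\|w\|/\|v(s)\|)=\|w\|+O(\delta)$. It suffices to bound $\|w\|$, and we may assume that $w\ne0$.

Let $c=w/\|w\|$, and choose $z$ with $G(z)=rc$. Then $\|z\|=r(1+O(\delta))$. Since $G(z)$ is orthogonal to $G(rh)$, (8) gives $\langle z,h\rangle=O(\delta r)$. Hence there is a unit vector $k$ orthogonal to $h$ with $z-rk=O(\delta r)$, and consequently

$$G(rk)/r=c+O(\delta).$$

Take for $\Pi$ the plane with basis $e_1=h$, $e_2=k$. By Lemma 2.2 (a),

$$\langle T_re_2,T_se_1\rangle=\langle c,v(s)\rangle+O(\delta)=\|w\|+O(\delta).$$

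By parts (b) and (c) of that lemma,

$$T_r^TT_s+T_s^TT_r=T_r^TT_r+T_s^TT_s-(T_r-T_s)^T(T_r-T_s)=2I+O(\delta).$$

The off-diagonal entry shows that $\langle T_re_1,T_se_2\rangle=-\|w\|+O(\delta)$. Therefore,

$$\omega(T_r,T_s)=\|w\|+O(\delta). \tag{15}$$

Now let $A_j=T_{r\exp(-j/p)}$ for $j=0,\dots,p^2$, so that $A_0=T_r$ and $A_{p^2}=T_s$. Bilinearity and antisymmetry give

$$\omega(T_r,T_s)=\sum_{j=0}^{p^2-1}\omega(A_j,A_{j+1})+\sum_{j=0}^{p^2-1}\omega(A_0-A_j,A_{j+1}-A_j).$$

By Lemma 2.3 with $\tau=1/p$, the absolute value of the first sum is at most $\delta p+O(\delta/p+\delta^2p^3)$. By Lemma 2.2 (c), each term of the second sum is $O(\delta^2p)$. Since $\delta^2p^3=O(\delta)$, we obtain

$$|\omega(T_r,T_s)|\le\delta p+O(\delta).$$

Together with (15), this proves (14).

For general $s\le r$, divide $[\ln s,\ln r]$ into intervals of length $p$ and one shorter interval. By (14), each full interval contributes an angle of at most $\delta p(1+O(\delta^{1/3}))$. By (13), the shorter one contributes $O(\delta^{2/3})$. The triangle inequality for angles yields (12). □

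**Remark 2.1.** The leading coefficient $\delta$ in (12) cannot be reduced. The planar spiral map $z\mapsto z\exp(i\gamma\ln|z|)$ is $\delta$-rigid with $\delta=\gamma+O(\gamma^2)$, and it turns chords issuing from the origin through $\gamma\ln(r/s)$.

## 3. Threshold for Nonsingularity

**3.1. Lower Bound for the Cube.** The cube has width of order $\epsilon$ and diameter of order $\sqrt n\,\epsilon$. Parallel chords that start in the cube and are much longer than its diameter have almost parallel images. The averaged Jacobian is governed by chords on the scale of the width. Theorem 2.1 must therefore be applied over a logarithmic range of about $\frac12\ln n$.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $F$ satisfy (4) on $R^n$, put $K=L/\ell$, and suppose that $\ln K\,\ln n\le\pi$. Then, for all $x\in R^n$ and $\epsilon>0$,

$$\sigma_{\min}(\nabla F_\epsilon(x))\ge\ell\Big[\cos\big(\tfrac12\ln K\,\ln n\big)-C(\ln K)^{1/3}\Big]. \tag{16}$$

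**Proof.** Put $\delta=\ln K$. If $\delta=0$, then $F/\ell$ is an affine isometry and (16) holds. If $\delta>\delta_*$, then (16) is trivial for $C\ge\delta_*^{-1/3}$. So let $0<\delta\le\delta_*$.

Set

$$\lambda=\sqrt{(L^2+\ell^2)/2},\qquad G(y)=F(x+\epsilon y)/(\lambda\epsilon).$$

Then $\nabla F_\epsilon(x)=\lambda\nabla G_1(0)$ and $\lambda\ge\ell$. The map $G$ is $\delta$-rigid, because

$$(L^2-\ell^2)/(L^2+\ell^2)=\tanh\delta\le\delta.$$

Fix a unit vector $h$. Let $r=\sqrt n/\delta$, and let $c$ be the unit vector in the direction of $G(rh)-G(0)$. If $y\in[-1,1]^n$, then $\|y\|\le\sqrt n$, so $G(y+rh)-G(y)$ differs from $G(rh)-G(0)$ by $O(\sqrt n)$. Hence

$$\angle\big(G(y+rh)-G(y),\,c\big)=O(\delta).$$

Apply Theorem 2.1 with $s=\delta$. Here $\ln(r/s)=\frac12\ln n+2\ln(1/\delta)$, and $\delta\ln n\le\pi$. We obtain

$$\angle\big(G(y+\delta h)-G(y),\,c\big)\le\tfrac12\delta\ln n+O(\delta^{1/3}).$$

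The vector $G(y+\delta h)-G(y)$ has length $\delta(1+O(\delta))$. Thus

$$\langle c,\,G(y+\delta h)-G(y)\rangle/\delta\ge\cos(\tfrac12\delta\ln n)-O(\delta^{1/3}).$$

The vector $c$ does not depend on $y$. Averaging over the cube, we get the same lower bound for $\langle c,G_1(\delta h)-G_1(0)\rangle/\delta$. By Lemma 2.1,

$$[G_1(\delta h)-G_1(0)]/\delta=\nabla G_1(0)h+O(\sqrt\delta).$$

Therefore $\|\nabla G_1(0)h\|\ge\cos(\frac12\delta\ln n)-O(\delta^{1/3})$ for every unit vector $h$, which proves (16). □

**3.2. Upper Bound for Arbitrary Densities.** We first construct a map of $R^3$. Write $\xi=(\xi_0,\xi_1,\xi_2)$, and consider the orthonormal vectors

$$b_0=(1,0,0),\qquad b_1=(0,1,-1)/\sqrt2,\qquad q=(0,1,1)/\sqrt2.$$

Let $W=b_1b_0^T-b_0b_1^T$. Then $\exp(\alpha W)$ is the rotation about $q$ that takes $b_0$ to $\cos\alpha\,b_0+\sin\alpha\,b_1$. For $\xi\ne0$, put

$$\rho(\xi)=\|W\xi\|/\|\xi\|,$$

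which is the sine of the angle between $\xi$ and the axis.

Let $0\le\theta\le\pi$, $0<\rho_0<\rho_1<1/2$, and $\gamma>\theta/\ln(\rho_1/\rho_0)$. Working in the variable $\ln\rho$, we can choose a $C^\infty$ function $\phi$ such that

$$\phi=\theta\ \text{ on }[0,\rho_0],\qquad\phi=0\ \text{ on }[\rho_1,1],\qquad|\rho\,\phi'(\rho)|\le\gamma.$$

Define $\Psi(0)=0$ and

$$\Psi(\xi)=\exp\big(\phi(\rho(\xi))W\big)\,\xi,\qquad\xi\ne0. \tag{17}$$

**Lemma 3.1.** The map $\Psi$ is positively homogeneous of degree one and $C^\infty$ off the origin. It preserves $\|\xi\|$, $\langle\xi,q\rangle$, and $\rho(\xi)$. The singular values of $\nabla\Psi$ lie in $[\exp(-\gamma/2),\exp(\gamma/2)]$, and $\Psi$ satisfies (4) on $R^3$ with $L=1/\ell=\exp(\gamma/2)$.

**Proof.** Homogeneity and the invariance properties are immediate. Smoothness holds because $\phi$ is constant near zero. The inverse of $\Psi$ is obtained by replacing $\phi$ with $-\phi$. Off the axis,

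$$\nabla\Psi(\xi)=\exp(\phi W)\big[I+\phi'(\rho)\,(W\xi)\,\nabla\rho(\xi)^T\big].$$

Since $\rho$ is invariant under the rotations, $\nabla\rho$ is orthogonal to $W\xi$. Moreover, $\|\nabla\rho\|\le1/\|\xi\|$. The matrix in brackets is therefore a shear of size $g\le|\rho\phi'(\rho)|\le\gamma$. Its singular values are $1$ and

$$\sqrt{1+g^2/4}\pm g/2=\exp\big(\pm\operatorname{arsinh}(g/2)\big),$$

and they lie in the stated interval. Integrating the Jacobians of $\Psi$ and $\Psi^{-1}$ along segments gives (4). □

We now lift $\Psi$ to $R^n$ in such a way that the narrow region $\rho<\rho_0$ carries almost all the mass of a given density.

**Theorem 3.2.** There are absolute constants $n_0$ and $C$ with the following property. Let $n\ge n_0$, let $X$ be any random vector in $R^n$ that has a density, and let $0\le\theta\le\pi/2$. Then there exist a point $m$, a unit vector $e$, and a map $H:R^n\to R^n$ such that:

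(a) $H$ is positively homogeneous of degree one and $C^\infty$ off the origin;

(b) $H$ satisfies (4) on $R^n$ with

$$L=1/\ell=\exp\big[\theta/\ln n+C\ln\ln n/(\ln n)^2\big];$$

(c) $\big[\mathbb E\,\nabla H(-\epsilon m+\epsilon X)\big]e=(\cos\theta)\,e$ for every $\epsilon>0$.

If $X$ and $-X$ have the same distribution, one can take $m=0$.

**Proof.** *Step 1. Choice of center.* The convex function $m\mapsto\mathbb E(\|X-m\|-\|X\|)$ is finite and tends to infinity with $\|m\|$. It is differentiable because $X$ has no atoms. Let $m$ be a minimizer, taking $m=0$ in the symmetric case, and put $Y=X-m$. Then

$$\mathbb E\,(Y/\|Y\|)=0. \tag{18}$$

*Step 2. Choice of coordinates.* Consider an orthogonal decomposition

$$R^n=\operatorname{span}(e)\oplus Z_1\oplus Z_2,$$

where $\|e\|=1$ and the dimensions $n_1,n_2$ of $Z_1,Z_2$ differ by at most one. Let $P_i$ be the orthogonal projection onto $Z_i$, and put

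$$\xi(y)=\big(\langle e,y\rangle,\ \|P_1y\|,\ \|P_2y\|\big).$$

Thus $\|\xi(y)\|=\|y\|$. We abbreviate $\rho(\xi(y))$ to $\rho(y)$. For a unit vector $y$,

$$\rho(y)^2=\langle e,y\rangle^2+\tfrac12\big(\|P_1y\|-\|P_2y\|\big)^2\le\langle e,y\rangle^2+2\sum_{i=1}^2\big(\|P_iy\|^2-\tfrac12\big)^2.$$

If $y$ is uniform on the unit sphere, then $\langle e,y\rangle^2$ has mean $1/n$. The variable $\|P_iy\|^2$ has a beta distribution with mean $n_i/n=\frac12+O(1/n)$ and variance

$$2n_i(n-n_i)/[n^2(n+2)]=O(1/n).$$

So $\rho(y)^2$ has mean $O(1/n)$. The same is true if $y\ne0$ is fixed and the decomposition is rotated uniformly at random. By the Fubini theorem, some decomposition satisfies $\mathbb E\rho(Y)^2=O(1/n)$. Fix it, and set

$$\rho_0=\frac{\ln n}{\sqrt n},\qquad\rho_1=\frac1{(\ln n)^2},\qquad\gamma=\frac{\theta}{\ln(\rho_1/\rho_0)}+\rho_1.$$

For large $n$, we have $\rho_0<\rho_1<1/2$ and

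$$\gamma=2\theta/\ln n+O\big(\ln\ln n/(\ln n)^2\big). \tag{19}$$

The Markov inequality gives

$$\operatorname{Prob}[\rho(Y)\ge\rho_0]=O(\rho_1). \tag{20}$$

*Step 3. Lifting.* Let $\Psi=(\Psi_0,\Psi_1,\Psi_2)$ be the map (17) with these parameters. Suppose that $\rho=\rho(y)<1/2$, and put $\xi=\xi(y)$. The last two coordinates of $\xi$ are

$$\big(\sqrt{1-\rho^2}\,\|y\|\pm\langle\xi,b_1\rangle\big)/\sqrt2,\qquad|\langle\xi,b_1\rangle|\le\rho\|y\|.$$

By Lemma 3.1, the same formulas hold with $\Psi(\xi)$ in place of $\xi$. Hence, for $i=1,2$, both $\xi_i$ and $\Psi_i(\xi)$ are positive and have the form

$$(1+O(\rho))\,\|y\|/\sqrt2. \tag{21}$$

For such $y$, define

$$S(y)=\Psi_0(\xi)\,e+\sum_{i=1}^2\Psi_i(\xi)\,P_iy/\|P_iy\|.$$

For $y=0$ and for $\rho(y)>\rho_1$, define $S(y)=y$. The two definitions agree where both apply. Thus $S$ is positively homogeneous, preserves the norm, and is $C^\infty$ off the origin. Its inverse is the same construction with $-\phi$ in place of $\phi$.

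Where $\rho(y)\le\rho_1$, the Jacobian of $S$ splits into orthogonal blocks. In the orthonormal frame $e$, $P_1y/\|P_1y\|$, $P_2y/\|P_2y\|$, it acts as $\nabla\Psi(\xi)$. On the vectors of $Z_i$ orthogonal to $P_iy$, it is multiplication by $\Psi_i(\xi)/\xi_i$, which is $1+O(\rho_1)$ by (21). Elsewhere, the Jacobian is the identity. By Lemma 3.1, both $S$ and $S^{-1}$ therefore have Lipschitz constant at most

$$\exp(\gamma/2+O(\rho_1)). \tag{22}$$

*Step 4. The mean Jacobian.* Where $\rho(y)<\rho_0$, the map $\Psi$ is the fixed rotation $\exp(\theta W)$. Using (21), we find there

$$\begin{aligned}\nabla S(y)e&=\cos\theta\,e+\frac{\sin\theta}{\sqrt2}\Big(\frac{P_1y}{\|P_1y\|}-\frac{P_2y}{\|P_2y\|}\Big)\\&=\cos\theta\,e+\sin\theta\,(P_1-P_2)\frac y{\|y\|}+O(\rho_0).\end{aligned}$$

Since $\nabla S=O(1)$ off the origin, (18) and (20) imply that

$$[\mathbb E\,\nabla S(Y)]e=\cos\theta\,e+z,\qquad z=O(\rho_1).$$

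Finally, put $H(y)=S(y)-\langle e,y\rangle z$. Property (a) is clear. The correction changes the upper and lower Lipschitz constants by at most $\|z\|$, so (b) follows from (19) and (22). By homogeneity, $\nabla H(\epsilon Y)=\nabla H(Y)$, which gives (c). □

With $\theta=\pi/2$, Theorem 3.2 produces, for any prescribed density, a singular averaged Jacobian with $L/\ell=1+(\pi+o(1))/\ln n$.

We return to the cube. Let $s_n(a)$ be the infimum of $\sigma_{\min}(\nabla F_\epsilon(x))/\ell$ over all $x$, all $\epsilon>0$, and all $F,\ell,L$ that satisfy (4) on $R^n$ with $\ln(L/\ell)\le a/\ln n$.

**Corollary 3.1.** As $n\to\infty$, uniformly for $0\le a\le\pi$,

$$s_n(a)=\cos(a/2)+O\big((\ln n)^{-1/3}\big). \tag{23}$$

Moreover, $K_n>1$ for every $n$, and (5) holds.

**Proof.** The lower bound in (23) follows from Theorem 3.1. For the upper bound, let $\eta=2C\ln\ln n/\ln n$, where $C$ is the constant of Theorem 3.2. If $a\ge\eta$, that theorem with $\theta=(a-\eta)/2$ gives

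$$s_n(a)\le\cos\theta/\ell=\cos(a/2)+O(\eta).$$

If $a<\eta$, the identity map gives the same estimate.

For fixed $n$, the right-hand side of (16) is positive when $K$ is close to one, so $K_n>1$. Since $\cos(a/2)\ge(\pi-a)/\pi$, it is also positive whenever

$$\ln K\,\ln n\le\pi-C'(\ln n)^{-1/3},$$

with a suitable absolute constant $C'$. In the other direction, Theorem 3.2 with $\theta=\pi/2$ gives $\ln K_n\ln n\le\pi+\eta$. These two bounds imply (5). □

**Remark 3.1.** The proof of Theorem 3.1 uses only two properties of the cube: the bound $\|X\|\le\sqrt n$ and Lemma 2.1. The average of an $L$-Lipschitz function over a Euclidean ball of radius $r$ has a gradient with Lipschitz constant $O(L\sqrt n/r)$ (Ref. 18). The ball of radius $\sqrt n$ thus has both properties, up to an absolute constant. Theorem 3.1 and Corollary 3.1 therefore hold also for averages over balls.

## 4. Approximate Newton Method

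We use the following form of the definition in Ref. 1. A locally Lipschitz map $F$ is semismooth at $x^*$ if it is directionally differentiable there and

$$\sup_{V\in\partial F(y)}\|F(y)-F(x^*)-V(y-x^*)\|=o(\|y-x^*\|),\qquad y\to x^*. \tag{24}$$

It is strongly semismooth at $x^*$ if the right-hand side can be replaced by $O(\|y-x^*\|^2)$. In this section, implied constants may depend on $F$ and $n$.

**Theorem 4.1.** Let $x^*$ solve (1). Suppose that $F$ is semismooth at $x^*$ and satisfies (4) in a neighborhood of $x^*$, with $L/\ell<K_n$. Let $E:(0,\infty)\to(0,\infty)$ satisfy $E(t)/t\to0$ as $t\to0$. Then, for every $x_0$ sufficiently close to $x^*$ and every choice of

$$0<\epsilon_k\le E(\|x_k-x^*\|),$$

the iteration (3) is well defined, and it either reaches $x^*$ or converges to $x^*$ Q-superlinearly. If $F$ is strongly semismooth at $x^*$ and $E(t)=O(t^2)$, the convergence is Q-quadratic.

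**Proof.** We first show that $\sigma_{\min}(\nabla F_\epsilon(x))$ is bounded away from zero for $x$ near $x^*$ and small $\epsilon>0$. Otherwise, it tends to zero along sequences $y_j\to x^*$ and $\eta_j\to0$ of points and radii. Put

$$G^j(y)=[F(y_j+\eta_jy)-F(y_j)]/\eta_j.$$

These maps vanish at the origin and satisfy (4) on balls whose radii tend to infinity. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $G$ that satisfies (4) on $R^n$. By (7), along this subsequence,

$$\nabla F_{\eta_j}(y_j)=\nabla(G^j)_1(0)\to\nabla G_1(0).$$

Thus $\nabla G_1(0)$ is singular, which contradicts $L/\ell<K_n$.

The rest is the usual semismooth argument, as in Ref. 3. Let $t=\|x-x^*\|$ and $0<\epsilon\le E(t)$. At almost every $y$ with $\|y-x\|_\infty\le\epsilon$, (24) gives

$$\|\nabla F(y)(x-x^*)-F(x)\|\le\|\nabla F(y)(y-x^*)-F(y)\|+2L\sqrt n\,\epsilon=o(t), \tag{25}$$

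uniformly in $y$ and $\epsilon$. Averaging (25) and using (6), we obtain

$$x-\nabla F_\epsilon(x)^{-1}F(x)-x^*=\nabla F_\epsilon(x)^{-1}\big[\nabla F_\epsilon(x)(x-x^*)-F(x)\big]=o(t).$$

In a small ball about $x^*$, each step therefore at least halves the error, and the ratio of successive errors tends to zero. Under the stronger assumptions, $o(t)$ can be replaced by $O(t^2)$. □

**Remark 4.1.** By (4), the choice $\epsilon_k=\|F(x_k)\|^2$ is admissible. The iteration (3) does not change when $F$ is replaced by $AF$ with $A$ nonsingular, so it suffices that some $AF$ satisfy the hypothesis $L/\ell<K_n$. Theorem 4.1 complements Theorem 3.3 of Ref. 3, which allows any ratio $L/\ell$ but requires $\partial F(x^*)$ to be nonsingular.

The next result shows that the bound on $L/\ell$ is asymptotically sharp for the iteration itself.

**Theorem 4.2.** Let $a>\pi$. For every sufficiently large $n$, there is a map $F:R^n\to R^n$ with $F(0)=0$ such that:

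(a) $F$ is strongly semismooth at every point;

(b) $F$ satisfies (4) on $R^n$ with $L/\ell\le1+a/\ln n$;

(c) $\nabla F_\epsilon(x)$ is singular for every $\epsilon>0$ and every $x$ on the last coordinate axis.

In particular, no rule for choosing $\epsilon_k$ makes (3) well defined throughout a neighborhood of the solution.

**Proof.** Apply Theorem 3.2 to the cube in $R^{n-1}$, with $\theta=\pi/2$ and $m=0$. For $x'\in R^{n-1}$ and $t\in R$, put

$$F(x',t)=(H(x'),t).$$

Off the origin, $H$ is smooth. At the origin, homogeneity gives directional differentiability and the identity $\nabla H(y)y=H(y)$ for $y\ne0$. Thus $H$ is strongly semismooth everywhere, and so is $F$.

Since $\ell\le1\le L$, the map $F$ satisfies (4) with the same constants as $H$. Their ratio is $1+(\pi+o(1))/\ln n$, which gives (b). Finally, $\nabla F_\epsilon(0,t)=\operatorname{diag}(\nabla H_\epsilon(0),1)$ and $\nabla H_\epsilon(0)e=0$. This proves (c). □

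**Remark 4.2.** The obstruction comes from averaging before inverting. Under (4), $\|\nabla F(y)^{-1}\|\le1/\ell$ almost everywhere near $x^*$. Hence (25) shows that the iteration

$$x_{k+1}=x_k-\mathbb E\big[\nabla F(x_k+\epsilon_kX)^{-1}\big]F(x_k)$$

satisfies the conclusions of Theorem 4.1 with no restriction on $L/\ell$. This iteration uses the Jacobians of $F$, whereas (7) uses only its values.

## 5. Examples

The first example shows that Theorem 4.1 covers equations to which the results of Ref. 3 do not apply.

**Example 5.1.** Let $n\ge4$ and $K>1$. In (17), take $\theta=\pi$, $\gamma=\ln K$, and $\rho_1=1/4$, and choose $\rho_0$ so small that $\gamma>\pi/\ln(\rho_1/\rho_0)$. Define

$$F(\xi,z)=(\Psi(\xi),z),\qquad\xi\in R^3,\ z\in R^{n-3}.$$

By Lemma 3.1, $F$ satisfies (4) with $L/\ell=K$. It is strongly semismooth, by the argument used for Theorem 4.2.

Every neighborhood of a point $(0,z)$ contains open sets on which $\nabla F$ equals $I$ and $\operatorname{diag}(\exp(\pi W),I)$, respectively. The midpoint of these two matrices has rank $n-2$. Hence $\partial F(0)$ and all the sets $\partial_\epsilon F(0,z)$ contain singular matrices. Nevertheless, if $K<K_n$, the iteration (3) with $\epsilon_k=\|F(x_k)\|^2$ is well defined near the solution and converges quadratically.

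The construction in Theorem 3.2 needs a very large dimension. For a larger ratio $L/\ell$, singularity occurs already for piecewise linear maps of the plane.

**Example 5.2.** Let $H:R^2\to R^2$ be linear on each of the five sectors between consecutive vectors $y_i$ in Table 1, with $H(y_i)=w_i$.

Table 1. Data for Example 5.2.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $y_i$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ |
| $w_i$ | $(-8,-8)$ | $(8,0)$ | $(-8,8)$ | $(-2,1)$ | $(-2,-1)$ |

In each row, the vectors go once counterclockwise around the origin, and consecutive angles are less than $\pi$. So $H$ is a piecewise linear homeomorphism, and it satisfies (4) for some $\ell,L$. By (7), for every $\epsilon>0$, the columns of $\nabla H_\epsilon(0)$ are

$$(3w_1+w_2-w_3-4w_4)/8=(0,-9/2)^T,$$

$$(3w_3+w_2-w_1-4w_5)/8=(0,9/2)^T.$$

This matrix is singular. Appending identity coordinates shows that $K_n<\infty$ for every $n\ge2$. It also shows that the breakdown in Theorem 4.2 (c) occurs for a piecewise linear homeomorphism of $R^3$.

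Thus $1<K_n<\infty$ for all $n\ge2$, and (5) gives the asymptotic value. The exact value of $K_n$ in a fixed dimension is not determined here.

## References

1. QI, L., and SUN, J., *A Nonsmooth Version of Newton's Method*, Mathematical Programming, Vol. 58, pp. 353–367, 1993.

2. CLARKE, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

3. XU, H., and CHANG, X. W., *Approximate Newton Methods for Nonsmooth Equations*, Journal of Optimization Theory and Applications, Vol. 93, pp. 373–394, 1997.

4. GUPAL, A. M., *A Method for the Minimization of Almost-Differentiable Functions*, Cybernetics, Vol. 13, pp. 115–117, 1977.

5. MAYNE, D. Q., and POLAK, E., *Nondifferential Optimization via Adaptive Smoothing*, Journal of Optimization Theory and Applications, Vol. 43, pp. 601–613, 1984.

6. KUMMER, B., *Lipschitzian Inverse Functions, Directional Derivatives, and Applications in $C^{1,1}$ Optimization*, Journal of Optimization Theory and Applications, Vol. 70, pp. 561–582, 1991.

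7. QI, L., *Convergence Analysis of Some Algorithms for Solving Nonsmooth Equations*, Mathematics of Operations Research, Vol. 18, pp. 227–244, 1993.

8. JOHN, F., *Rotation and Strain*, Communications on Pure and Applied Mathematics, Vol. 14, pp. 391–413, 1961.

9. SHIKATA, Y., *On a Distance Function on the Set of Differentiable Structures*, Osaka Journal of Mathematics, Vol. 3, pp. 65–79, 1966.

10. KARCHER, H., *Riemannian Center of Mass and Mollifier Smoothing*, Communications on Pure and Applied Mathematics, Vol. 30, pp. 509–541, 1977.

11. MATOUŠKOVÁ, E., *Almost Isometries of Balls*, Journal of Functional Analysis, Vol. 190, pp. 507–525, 2002.

12. KALTON, N. J., *A Remark on Quasi-Isometries*, Proceedings of the American Mathematical Society, Vol. 131, pp. 1225–1231, 2003.

13. GUTLYANSKII, V., and MARTIO, O., *Rotation Estimates and Spirals*, Conformal Geometry and Dynamics, Vol. 5, pp. 6–20, 2001.

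14. ASTALA, K., IWANIEC, T., PRAUSE, I., and SAKSMAN, E., *Bilipschitz and Quasiconformal Rotation, Stretching and Multifractal Spectra*, Publications Mathématiques de l'IHÉS, Vol. 121, pp. 113–154, 2015.

15. DUCHI, J. C., BARTLETT, P. L., and WAINWRIGHT, M. J., *Randomized Smoothing for Stochastic Optimization*, SIAM Journal on Optimization, Vol. 22, pp. 674–701, 2012.

16. HYERS, D. H., and ULAM, S. M., *On Approximate Isometries*, Bulletin of the American Mathematical Society, Vol. 51, pp. 288–292, 1945.

17. BHATIA, R., and ŠEMRL, P., *Approximate Isometries on Euclidean Spaces*, American Mathematical Monthly, Vol. 104, pp. 497–504, 1997.

18. LIN, T., ZHENG, Z., and JORDAN, M. I., *Gradient-Free Methods for Deterministic and Stochastic Nonsmooth Nonconvex Optimization*, Advances in Neural Information Processing Systems, Vol. 35, 2022; arXiv:2209.05045.
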